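\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\KL}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eqdef}{\triangleq}

\begin{document}

\title{Strong Coordination over a Line Network: Exact Regions for Semi-Deterministic Actions and Uniform Erasure Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents on a line use one-way messages, rate-limited common randomness and unlimited private randomness to imitate a target distribution of actions on finite alphabets. For lines of any length, we determine the entire coordination capacity region, with an exponential strong converse, for two families of targets. In the first, the actions of the first two agents are arbitrarily dependent and determine all other actions. In the second, a uniform action passes through a cascade of erasure channels. For three agents and an arbitrary target, we give inner and outer bounds that differ by at most $H(X_3|X_1X_2)$ bits on the second link. These results show that the outer bound of Bloch and Kliewer is loose even for binary actions, and that their inner bound, as stated, needs a correction.
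\end{abstract}

\section{Introduction}

A team of agents with no central controller must spend resources to act in concert. The framework of~\cite{CPC10} measures this cost by asking the agents to reproduce a target joint distribution of actions. In \emph{strong coordination}, the whole sequence of actions must be close in variational distance to an i.i.d.\ sequence drawn from the target. Common randomness can then replace part of the communication. In a network, the same random bits are visible on every link, and one must understand how far they can serve several links at once.

For two agents, the trade-off is known~\cite{Cuff13,BDHSW14}, and it interpolates between Wyner's common information~\cite{Wyner75} and mutual information. Bloch and Kliewer~\cite{BK13} stated inner and outer bounds for three agents on a line, and identified the optimal communication rates when common randomness is unlimited. Vellambi, Kliewer and Bloch~\cite{VKB} gave a layered scheme for longer lines. They proved it optimal when common randomness is plentiful, when relays are forced to compute their messages deterministically, and when the actions form a Markov chain and there is no common randomness. Satpathy and Cuff~\cite{SC16} solved the variant in which the messages must be independent of the actions. With randomizing relays and no secrecy constraint, these results leave intermediate rates of common randomness open.

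In this paper, we find the region at \emph{every} rate of common randomness, and for any number of agents, in two cases: semi-deterministic targets, in which $X_3,X_4,\dots$ are functions of $(X_1,X_2)$, and erasure cascades with uniform input. The main new ingredient is a converse inequality that charges a downstream link for the information about $X_1$ that it must carry before the common randomness becomes useful. This inequality holds for all targets. It tightens the outer bound of~\cite{BK13} and locates the region to within an explicit conditional entropy on each link. All our converses are exponentially strong. We do not determine the exact region for general targets.

Several tools are borrowed. We obtain codes by reversing a resolvability code, as in~\cite{Cuff13,BK13}, and we forward a common layer as in~\cite{VKB}. Dependent layers on top of a common layer come from multiple descriptions~\cite{ZB87} and have been used for measurement simulation~\cite{BP26}. Soft covering with a change of measure appears in~\cite{APP21}. The converses use the Csisz\'ar sum identity~\cite{CK78}, the argument of Gray and Wyner~\cite{GW74}, and the change-of-measure method of~\cite{TW20}. An exponential strong converse for Wyner's common information was proved in~\cite{YT18}.

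\section{Problem Statement and Main Results}

\subsection{Motivating scenario}

Suppose that three robots guard a perimeter, as in~\cite{BK13}. Outside events dictate the moves $X_1$ of the first. The second responds with random moves $X_2$, so that an intruder cannot predict them. The third must cover the gap that the other two leave, so that $X_3=f(X_1,X_2)$. The third robot sees neither $X_1$ nor $X_2$. Drawing the random choices from common randomness could shorten the message that it needs, but those choices must depend on $X_1$, and common randomness does not. Our first family of targets models this situation. The second models an order that is passed down a chain of agents and is dropped at a random point.

\subsection{Problem setting and main results}

There are $h\geq3$ agents. The tuple of actions $S\eqdef(X_1,\dots,X_h)$ has target distribution $q$ on a finite set $\calX=\calX_1\times\dots\times\calX_h$. Link $j$ joins Agent $j$ to Agent $j+1$ and separates
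\[
L_j\eqdef(X_1,\dots,X_j)\quad\text{from}\quad T_j\eqdef(X_{j+1},\dots,X_h).
\]
Logarithms are in base 2, rates are nonnegative, and auxiliary random variables have finite alphabets.

\begin{definition}
A line coordination code of length $n$ and rates $R=(R_0,\dots,R_{h-1})$ uses variables $M_j$ with at most $2^{nR_j}$ values. The common randomness $M_0$ is uniform and independent of the actions $X_1^n\sim q_{X_1}^n$ of Agent~1. Using independent and unlimited private randomness,
\begin{itemize}
\item Agent 1 generates $M_1$ from $(M_0,X_1^n)$;
\item Agent $j$, for $1<j<h$, generates $(X_j^n,M_j)$ from $(M_0,M_{j-1})$;
\item Agent $h$ generates $X_h^n$ from $(M_0,M_{h-1})$.
\end{itemize}
\end{definition}

For $h=3$, this is the model of~\cite{BK13} with $R_1=R_{12}$ and $R_2=R_{23}$, where we have made explicit the private randomness that their scheme uses. Let $P$ be the distribution induced by a code, and let $\V\in[0,2]$ denote the $L_1$-distance. The coordination capacity region $\calC(q)$ is the closure of the set of rates for which some sequence of codes of increasing length has $\V(P_{S^n},q^n)\to0$.

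We define $\calC^+(q)\supseteq\calC(q)$ in the same way, but require only that $2-\V(P_{S^n},q^n)\geq2^{-o(n)}$. At rates outside $\calC^+(q)$, the distance tends to its maximum value exponentially fast for all codes. An outer bound on $\calC^+(q)$ is therefore an exponential strong converse.

For a random variable $A$ jointly distributed with $S$, and for the value of $R_0$ under consideration, set
\[
\rho(A)\eqdef\max\{I(A;X_1),\;I(A;S)-R_0\}.
\]
The chain rule gives
\begin{equation}
0\leq\rho(A)\leq\rho(AB)\leq\rho(A)+I(B;S|A).\label{eq:rho}
\end{equation}

We begin with $h=3$. As in~\cite{BK13}, let $\calS_{\rm out}$ be the set of distributions of $(U,V,W,S)$ with $S\sim q$ and
\begin{equation}
X_1-UW-VX_2X_3,\qquad X_1X_2U-VW-X_3.\label{eq:markov}
\end{equation}
Let $\calR_{\rm in}$ be the closure of the set of triplets that satisfy, for some $p\in\calS_{\rm out}$,
\begin{equation}
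R_1\geq\rho(UW),\qquad R_2\geq\rho(VW),\qquad R_1+R_2\geq\rho(UVW)+\rho(W)+I(U;V|W).\label{eq:in}
\end{equation}
Let $\calR_{\rm out}$ be the closure of the set of triplets that satisfy, for some $p\in\calS_{\rm out}$,
\begin{gather}
R_1\geq\rho(UW),\qquad R_2\geq\rho(VW),\qquad R_1+R_2\geq\rho(UVW),\label{eq:old}\\
R_2\geq\rho(W)+I(V;X_3|W).\label{eq:new}
\end{gather}

\begin{theorem}\label{th:three}
For three agents and every target $q$,
\[
\calR_{\rm in}\subseteq\calC(q)\subseteq\calC^+(q)\subseteq\calR_{\rm out}.
\]
\end{theorem}

In our notation, the outer bound of~\cite[Theorem~1]{BK13} consists of~\eqref{eq:old} and $R_0\geq I(W;S)$. The latter constraint has no effect on the union, because one may replace $(U,V,W)$ by $(UW,VW,\text{constant})$. Hence $\calR_{\rm out}$ is contained in the closure of that bound, and the improvement comes from~\eqref{eq:new}.

The inner bound stated in~\cite{BK13} has the same constraints as their outer bound, together with $U-W-V$. Its points with $I(W;X_1)=0$ have $\rho(W)=0$ and belong to $\calR_{\rm in}$. We show in Section~\ref{sec:app} that its other points need not be achievable.

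For lines of any length, let $\calF(q)$ be the set of rates for which there exist $W_1,\dots,W_{h-1}$, jointly distributed with $S\sim q$, such that $X_1-W_1-T_1$, each $W_{j+1}$ is a function of $W_j$, and
\begin{equation}
R_1\geq\rho(W_1),\qquad R_j\geq\rho(W_j)+H(T_j|W_j)\quad(2\leq j<h).\label{eq:F}
\end{equation}
Call $q$ \emph{semi-deterministic} if $(X_3,\dots,X_h)$ is a function of $(X_1,X_2)$. The distribution of $(X_1,X_2)$ is unrestricted.

\begin{theorem}\label{th:semi}
For every $h\geq3$ and every target $q$, we have $\calF(q)\subseteq\calC(q)$, and every $R\in\calC^+(q)$ satisfies
\[
\bigl(R_0,\;R_1,\;R_2+H(T_2|L_2),\;\dots,\;R_{h-1}+H(T_{h-1}|L_{h-1})\bigr)\in\calF(q).
\]
In particular, if $q$ is semi-deterministic, then $\calC(q)=\calC^+(q)=\calF(q)$. In the definition of $\calF(q)$, it suffices to let $W_j$ take at most $(|\calX|+3h)^{h-j}$ values.
\end{theorem}

Call $q$ a \emph{uniform erasure cascade} if $X_1$ is uniform and there is a variable $N\in\{1,\dots,h\}$, independent of $X_1$, such that $X_j=X_1$ for $j\leq N$ and $X_j=\mathsf e\notin\calX_1$ for $j>N$. Equivalently, the actions form a Markov chain of erasure channels with arbitrary erasure probabilities. Here every hop may be noisy.

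\begin{theorem}\label{th:erasure}
Let $q$ be a uniform erasure cascade and let $\ell\eqdef\log|\calX_1|$. Then $\calC(q)=\calC^+(q)$, and this region is the set of rates that satisfy
\begin{equation}
R_0\geq I(W;N),\qquad R_j\geq\ell\,\Prob(F_j=1)+I(F_j;N|W)\quad(1\leq j<h)\label{eq:erasure}
\end{equation}
for some $W$ and some binary $F_1,\dots,F_{h-1}$, jointly distributed with $N$, such that
\begin{equation}
\one\{N>j\}\leq F_j\leq\one\{N\geq j\}.\label{eq:flags}
\end{equation}
It suffices to let $W$ take at most $2h$ values.
\end{theorem}

The achievability parts of the three theorems are proved in Section~\ref{sec:ach}. The converses and cardinality bounds are proved in Section~\ref{sec:conv}.

\subsection{Applications}\label{sec:app}

We return to three agents and measure the distance between the bounds of Theorem~\ref{th:three}.

\begin{corollary}\label{cor:gap}
If $(R_0,R_1,R_2)\in\calR_{\rm out}$, then both
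\[
\bigl(R_0,\,R_1,\,R_2+H(X_3|X_1X_2)\bigr)\quad\text{and}\quad\bigl(R_0,\,R_1+H(X_1|X_2X_3),\,R_2\bigr)
\]
belong to $\calR_{\rm in}$. The bounds therefore coincide whenever the action of either end agent is a function of the other two actions.
\end{corollary}
\begin{IEEEproof}
It suffices to treat rates that satisfy~\eqref{eq:old} and~\eqref{eq:new} for some $p\in\calS_{\rm out}$. By~\eqref{eq:markov}, $H(X_3|VW)\leq H(X_3|X_1X_2)$. Hence~\eqref{eq:new} gives $R_2+H(X_3|X_1X_2)\geq\rho(W)+H(X_3|W)$. By~\eqref{eq:rho},
\[
\rho(X_3W)\leq\rho(W)+H(X_3|W),\qquad \rho(UX_3W)+I(U;X_3|W)\leq\rho(UW)+H(X_3|W).
\]
The first triplet thus satisfies~\eqref{eq:in} with auxiliary variables $(U,X_3,W)$.

For the second triplet, use $(X_1,VW,\text{constant})$. Since $R_1\geq I(X_1;X_2X_3)$, the increased first rate is at least $H(X_1)=\rho(X_1)$. The sum constraint follows from the identity $\rho(X_1VW)+I(X_1;VW)=H(X_1)+\rho(VW)$.
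\end{IEEEproof}

When $X_3=f(X_1,X_2)$, Theorem~\ref{th:semi} says that $R\in\calC(q)$ if and only if
\begin{equation}
\begin{aligned}
R_1&\geq I(U;X_1),&\qquad R_0+R_1&\geq I(U;S),\\
R_2&\geq I(W;X_1)+H(X_3|W),&\qquad R_0+R_2&\geq I(W;S)+H(X_3|W)
\end{aligned}\label{eq:explicit}
\end{equation}
for some $U$ with $X_1-U-X_2X_3$ and some function $W$ of $U$. We draw two lessons from this formula.

Both involve uniform variables $X,Y\in\{\pm1\}$ with $\E[XY]=\theta\in(0,1)$. Let $C$ be their Wyner common information, that is, the minimum of $I(U;XY)$ subject to $X-U-Y$. For such a $U$, put $a=\E[X|U]$ and $b=\E[Y|U]$, so that $\E[ab]=\theta$. The power series of the binary entropy has coefficients $c_k=\frac{\log e}{2k(2k-1)}>0$ and gives
\[
H(XY|U)=2-\sum_{k\geq1}c_k\,\E[a^{2k}+b^{2k}],\qquad \E[a^{2k}+b^{2k}]\geq2\,\E|ab|^k\geq2\theta^k.
\]
Equality holds for all $k$ with Wyner's choice~\cite{Wyner75}, a uniform $U^*\in\{\pm1\}$ with $a=b=\sqrt\theta\,U^*$. It must then hold for every minimizer. The case $k=1$ shows that \emph{every minimizer has $a=b$ almost surely}. Moreover, $I(U^*;Y|X)>0$, so that $C>I(U^*;X)\geq I(X;Y)$.\smallskip

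\textbf{Insight 1: Common randomness cannot always serve both links in full.} Let $X_1=X$ and $X_2=X_3=Y$. The two links require $R_0+R_1\geq C$ and $R_0+R_2\geq1$. We claim that both can be equalities only if $R_0=0$.

Suppose that they are equalities. In~\eqref{eq:explicit}, $U$ is then a minimizer, so $\E[X|W]=\E[Y|W]$. Also, $1\geq I(W;XY)+H(Y|W)=1+I(W;X|Y)$, so $X-Y-W$ and $\E[X|W]=\theta\,\E[Y|W]$. Hence $\E[Y|W]=0$ and $R_2\geq H(Y|W)=1$, which proves the claim.

On the other hand, the rates $R_0=I(U^*;Y|X)>0$, $R_1=I(U^*;X)$ and $R_2=1-R_0$ meet both equalities. They satisfy~\eqref{eq:old} with $(U,V,W)=(U^*,Y,\text{constant})$, because $R_0\leq H(Y|X)$ and $I(U^*Y;XY)\leq1+I(U^*;X)$. The outer bound of~\cite{BK13} is therefore strictly larger than $\calR_{\rm out}=\calC(q)$ for these binary Markov actions.\smallskip

\textbf{Insight 2: A common layer that depends on $X_1$ is paid for on both links.} Let $A,B$ be uniform bits such that $A$, $B$ and $(X,Y)$ are independent. Set
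\[
X_1=(A,X),\qquad X_2=(B,Y),\qquad X_3=(A,B).
\]
The choice $(U,V,W)=(Y,B,A)$ satisfies~\eqref{eq:markov} and $U-W-V$. The variables $W$, $UW$, $VW$, $UVW$ have mutual informations $1,2,2,3$ with $S$. The last three have mutual informations $1+I(X;Y)$, $1$, $1+I(X;Y)$ with $X_1$. The inner bound stated in~\cite{BK13} thus contains
\[
(R_0,R_1,R_2)=(1,\;1+I(X;Y),\;1).
\]

This triplet is not achievable. Suppose that it satisfies~\eqref{eq:explicit} for some $U$ and $W$. Then
\[
1\geq I(W;A)+H(AB|W)=1+H(B|AW),
\]
so $B$ is a function of $(A,W)$. Since $A$ is part of both $X_1$ and $X_3$, the Markov chain forces $A$ to be a function of $U$. Hence $U$ determines $(A,B)$, and
\[
I(U;S)=2+I(U;XY)\geq2+C>R_0+R_1,
\]
a contradiction. In the proof in~\cite{BK13}, the codeword $W^n$ is selected by $M_0$ alone, which is compatible with the independence of $M_0$ and $X_1^n$ only if $I(W;X_1)=0$. The term $\rho(W)$ in~\eqref{eq:in} supplies the missing cost. The characterization for unlimited common randomness in~\cite[Corollary~1]{BK13} is unaffected: it follows from Theorem~\ref{th:three} with $(U,V,W)=(X_2,\text{constant},X_3)$.

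\section{Achievability Proof}\label{sec:ach}

One scheme yields all three inner bounds. It uses a superposition codebook whose branches are generated independently, and it restores their dependence by weighting the tuples of codewords.

\subsection{Resolvability with weights}

Let $((A_g)_{g\in G},Z)\sim p$, where $G$ is the vertex set of a finite rooted tree. Call $D\subseteq G$ \emph{ancestral} if it contains the parent of each of its non-root elements. For such a $D$, define
\[
\mu_D(a_D)\eqdef\prod_{g\in D}p(a_g|a_{{\rm parent}(g)}),\qquad d_D\eqdef\KL(p_{A_DZ}\,\|\,\mu_D\,p_Z),
\]
where the factor of the root is its marginal distribution. Write $\mu=\mu_G$. Note that $p(a)>0$ implies $\mu(a)>0$.

Let $\mathcal I$ be a product set of index tuples $i=(i_g)_{g\in G}$, in which $i_g$ takes at least $2^{nr_g}$ values, with $r_g\geq0$. The codeword $A_g^n(i)$ depends only on the indices of $g$ and its ancestors. Codewords are drawn from the root down, each one independently from $p^n(\cdot\,|\,\text{parent codeword})$. Each tuple $A^n(i)$ then has distribution $\mu^n$.

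\begin{lemma}\label{lem:cover}
If $r(D)\eqdef\sum_{g\in D}r_g>d_D$ for every nonempty ancestral $D$, then the random measure
\[
\Lambda(z^n)\eqdef\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\frac{p^n(A^n(i),z^n)}{\mu^n(A^n(i))}
\]
satisfies $\E\,\V(\Lambda,p_Z^n)\to0$.
\end{lemma}
\begin{IEEEproof}
Choose $\eta>0$ smaller than every $r(D)-d_D$. Fix $z^n$ of positive probability and set
\[
\xi_D(i)\eqdef\frac{p^n(A_D^n(i)\,|\,z^n)}{\mu_D^n(A_D^n(i))}.
\]
Then $\Lambda(z^n)/p^n(z^n)$ is the average of $\xi_G(i)$ over $i$. Moreover, $\E\,\xi_G(i)=1$ and $\E[\xi_G(i)\,|\,A_D^n(i)]=\xi_D(i)$.

Let $\xi'(i)=\xi_G(i)$ if $\xi_D(i)\leq2^{n(d_D+\eta)}$ for all nonempty ancestral $D$, and let $\xi'(i)=0$ otherwise. The expected discarded mass
\[
\tau_n\eqdef\sum_{z^n}p^n(z^n)\,\E[\xi_G(i)-\xi'(i)]
\]
is the probability under $p^n$ that one of these inequalities fails. It vanishes by the law of large numbers.

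For two tuples $i,i'$, let $D$ be the largest ancestral set on which they agree. They share the codewords in $D$, and given these, the other codewords of $i$ are independent of those of $i'$. If $D$ is empty, $\xi'(i)$ and $\xi'(i')$ are independent. Otherwise,
\[
\E[\xi'(i)\xi'(i')]\leq\E[\xi'(i)\xi_G(i')]=\E[\xi'(i)\xi_D(i)]\leq2^{n(d_D+\eta)}.
\]
The fraction of pairs with a given $D$ is at most $2^{-nr(D)}$. The average of the $\xi'(i)$ therefore has variance at most
\[
\sigma_n^2\eqdef\sum_{D\neq\emptyset}2^{-n(r(D)-d_D-\eta)},
\]
uniformly in $z^n$. By the triangle inequality and Jensen's inequality, $\E\,\V(\Lambda,p_Z^n)\leq2\tau_n+\sigma_n\to0$.
\end{IEEEproof}

\subsection{The coordination code}

For a set $J$ of links, write $V_J=(V_j)_{j\in J}$, and define $V_{<j}$ and $V_{>j}$ accordingly.

\begin{lemma}\label{lem:code}
Let $(S,(V_j,W_j)_{1\leq j<h})\sim p$ with $S\sim q$. Suppose that each $W_j$ is a function of $V_j$, that each $W_{j+1}$ is a function of $W_j$, and that
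\begin{equation}
L_jV_{<j}-V_j-T_jV_{>j}\qquad(1\leq j<h).\label{eq:cuts}
\end{equation}
Then $R\in\calC(q)$ if, for every $m$ and every nonempty $J\subseteq\{m,\dots,h-1\}$,
\begin{equation}
\sum_{j\in J}\bigl(R_j-\rho(W_j)\bigr)\geq\rho(W_mV_J)-\rho(W_m)+\sum_{j\in J}H(V_j|W_j)-H(V_J|W_m).\label{eq:general}
\end{equation}
In particular, $R\in\calC(q)$ if
\begin{equation}
R_j\geq\rho(W_j)+I(V_j;V_{<j}W_1S\,|\,W_j)\qquad(1\leq j<h).\label{eq:corner}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Take the tree with root $W_{h-1}$, in which $W_j$ is a child of $W_{j+1}$ and $V_j$ is a child of $W_j$. For $\epsilon>0$, assign the rate $\rho(W_{h-1})+\epsilon$ to the root, the rate $\rho(W_j)-\rho(W_{j+1})$ to every other $W_j$, and the rate $R_j-\rho(W_j)$ to $V_j$. These are nonnegative by~\eqref{eq:rho} and by~\eqref{eq:general} with $m=j$ and $J=\{j\}$.

A nonempty ancestral set $D$ consists of $W_m,\dots,W_{h-1}$ and $V_J$, for some possibly empty $J\subseteq\{m,\dots,h-1\}$. For this set,
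\begin{align*}
r(D)&=\epsilon+\rho(W_m)+\sum_{j\in J}\bigl(R_j-\rho(W_j)\bigr),\\
d_D&=I(W_mV_J;Z)+\sum_{j\in J}H(V_j|W_j)-H(V_J|W_m).
\end{align*}
By~\eqref{eq:general} and the definition of $\rho$, we have $r(D)>d_D$ when $Z=X_1$, and $R_0+r(D)>d_D$ when $Z=S$.

Draw an independent codebook, with $\lceil2^{nr_g}\rceil$ values for each index, for each of $K=\lceil2^{nR_0}\rceil$ values of $m_0$. Define the measure
\[
\Gamma(m_0,i,s^n)\eqdef\frac1{K|\mathcal I|}\,\frac{p^n(A^n(m_0,i),s^n)}{\mu^n(A^n(m_0,i))}.
\]
Apply Lemma~\ref{lem:cover} to each codebook with $Z=X_1$. Apply it again with $Z=S$, regarding $m_0$ as part of the root index. We obtain fixed codebooks for which
\begin{equation}
\V\bigl(\Gamma_{M_0X_1^n},\tfrac1Kq_{X_1}^n\bigr)+\V(\Gamma_{S^n},q^n)\to0.\label{eq:two}
\end{equation}

Let $m_j$ list the indices on the path from the root to $V_j$. Its rate is $R_j+\epsilon+o(1)$. By~\eqref{eq:cuts},
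\[
p(s,v_1,\dots,v_{h-1})=p(x_1,v_1)\Bigl(\prod_{j=2}^{h-1}p(x_j,v_j|v_{j-1})\Bigr)p(x_h|v_{h-1}).
\]
In the codebook, each codeword $w_j^n$ is the prescribed function of $v_j^n$, and each factor of $\mu^n$ is determined by a single pair $(m_0,m_j)$. Consequently, $\Gamma$ has the form
\[
\psi_1(m_0,x_1^n,m_1)\Bigl(\prod_{j=2}^{h-1}\psi_j(m_0,m_{j-1},x_j^n,m_j)\Bigr)\psi_h(m_0,m_{h-1},x_h^n),
\]
where $\psi_j\geq0$ includes the indicator that $m_{j-1}$ and $m_j$ agree on their shared indices. Conditioned on $(m_0,x_1^n)$, such a measure is the Markov chain with kernels
\[
\Gamma(m_1|m_0,x_1^n),\qquad\Gamma(x_j^n,m_j|m_0,m_{j-1}),\qquad\Gamma(x_h^n|m_0,m_{h-1}).
\]
We use these kernels as the code, and define them arbitrarily where the conditioning event has zero mass. The induced distribution $P$ and the measure $\Gamma$ have the same conditional distribution given $(m_0,x_1^n)$, so $\V(P,\Gamma)$ equals the first term of~\eqref{eq:two}. Hence $\V(P_{S^n},q^n)\to0$. Letting $\epsilon\to0$ gives $R\in\calC(q)$.

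Finally, by~\eqref{eq:rho}, the right-hand side of~\eqref{eq:general} is at most
\[
\sum_{j\in J}H(V_j|W_j)-H(V_J|W_mS)\leq\sum_{j\in J}\bigl(H(V_j|W_j)-H(V_j|V_{<j}W_1S)\bigr).
\]
Thus~\eqref{eq:corner} implies~\eqref{eq:general}.
\end{IEEEproof}

\subsection{Choice of the auxiliary random variables}

For Theorem~\ref{th:three}, take $W_1=W_2=W$, $V_1=UW$ and $V_2=VW$. Then~\eqref{eq:cuts} is~\eqref{eq:markov}, and~\eqref{eq:general} is~\eqref{eq:in}.

For Theorem~\ref{th:semi}, take $V_1=W_1$, and $V_j=(W_j,T_j)$ for $j\geq2$. Condition~\eqref{eq:cuts} holds for $j=1$ because $X_1-W_1-T_1$. It holds for $j\geq2$ because $V_j$ determines $T_jV_{>j}$. Condition~\eqref{eq:corner} is exactly~\eqref{eq:F}.

For Theorem~\ref{th:erasure}, take $(W,N,F_1,\dots,F_{h-1})$ independent of $X_1$, and set $W_j=W$ for all $j$. Let $V_j=(W,X_1)$ if $F_j=1$, and $V_j=(W,\mathsf e)$ otherwise. By~\eqref{eq:flags}, $V_j$ determines $L_jV_{<j}$ when $F_j=1$, and it determines $T_jV_{>j}$ when $F_j=0$. This proves~\eqref{eq:cuts}. Given $(W,S)$, only the variable $F_j$ with $j=N$ can be random. Therefore
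\[
I(V_j;V_{<j}S|W)=I(V_j;S|W)=I(F_j;N|W)+\ell\,\Prob(F_j=1).
\]
Since $R_0\geq I(W;N)$ gives $\rho(W)=0$, condition~\eqref{eq:corner} follows from~\eqref{eq:erasure}.

\section{Converse Proof}\label{sec:conv}

Fix rates $R$ and a sequence of codes for which
\[
c\eqdef\sum_{s^n}\min\{P(s^n),q^n(s^n)\}=1-\tfrac12\V(P_{S^n},q^n)\geq2^{-o(n)}.
\]
Put $\gamma\eqdef\log(1/c)$ and $\delta\eqdef\gamma/n$, so that $\delta\to0$. It suffices to treat such rates, because the regions in the theorems are closed. For $\calR_{\rm out}$ this holds by definition, and for the other two it follows from the cardinality bounds below.

\subsection{Change of measure}

Under $P$, the variables $M_0$ and $X_1^n$ are independent, and
\begin{equation}
(L_j^n,M_1,\dots,M_{j-1})-(M_0,M_j)-(T_j^n,M_{j+1},\dots,M_{h-1}).\label{eq:codecuts}
\end{equation}
With $m=(m_0,\dots,m_{h-1})$, define
\[
\tilde P(m,s^n)\eqdef c^{-1}\min\{P(s^n),q^n(s^n)\}\,P(m|s^n).
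\]
Then $\tilde P\leq P/c$ and $\tilde P_{S^n}\leq q^n/c$. In particular, $\KL(\tilde P\|P)\leq\gamma$ and $\KL(\tilde P_{S^n}\|q^n)\leq\gamma$. From now on, all quantities are computed under $\tilde P$.

A conditional mutual information is the least divergence to a distribution under which it vanishes. Hence \emph{every conditional mutual information that is zero under $P$ is at most $\gamma$ under $\tilde P$}.

For a sequence $B^n$, write $B(i)$ for its $i$th symbol, and $B(<i)$ and $B(>i)$ for the symbols before and after it. Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and abbreviate $B(Q)$ to $B$. For $B=S$ or $B=X_1$,
\[
\gamma\geq\KL(\tilde P_{B^n}\|q_B^n)=\bigl(nH(B)-H(B^n)\bigr)+n\KL(\tilde P_B\|q_B),
\]
and both terms on the right are nonnegative. Thus the distribution of $S$ tends to $q$. Using also $I(M_0;X_1^n)\leq\gamma$, we get
\begin{equation}
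H(S^n)\geq nH(S)-\gamma,\qquad H(X_1^n|M_0)\geq nH(X_1)-2\gamma.\label{eq:ent}
\end{equation}

\subsection{Single-letter inequalities}

For each link, define
\[
W_j\eqdef\bigl(M_0,\,Q,\,X_1(<Q),\,T_j(>Q)\bigr),\qquad V_j\eqdef(M_j,W_j).
\]
Each $W_j$ combines the past of the first action with the future of the actions beyond link $j$. Since $T_{j+1}$ is part of $T_j$, the variable $W_{j+1}$ is a function of $W_j$.

\emph{Markov chains.} The variable $V_{<j}$ is a function of $(V_j,M_1,\dots,M_{j-1},L_j^n)$, and $V_{>1}$ is a function of $(V_1,M_2,\dots,M_{h-1})$. The chain rule and~\eqref{eq:codecuts} therefore give
\begin{align}
nI(T_j;L_jV_{<j}|V_j)&\leq\sum_iI\bigl(T_j(i);L_j^nM_1\cdots M_{j-1}\,\big|\,M_0M_jT_j(>i)\bigr)\leq\gamma,\label{eq:m1}\\
nI(X_1;T_1V_{>1}|V_1)&\leq\sum_iI\bigl(X_1(i);T_1^nM_2\cdots M_{h-1}\,\big|\,M_0M_1X_1(<i)\bigr)\leq\gamma.\label{eq:m2}
\end{align}

\emph{Sets of links.} Let $J$ be a nonempty set of links, $j=\min J$, and $M=(M_0,M_J)$. Then $V_J$ is equivalent to $(M,W_j)$, and $I(L_j^n;T_j^n|M)\leq\gamma$ by~\eqref{eq:codecuts}. Expand the entropies of $X_1^n$ and $L_j^n$ forward in time, expand that of $T_j^n$ backward, and remove conditioning. This gives
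\begin{align*}
H(X_1^n|M)&\leq H(X_1^n|MT_j^n)+\gamma\leq nH(X_1|V_J)+\gamma,\\
H(S^n|M)&\leq H(L_j^n|MT_j^n)+H(T_j^n|ML_j^n)+\gamma\\
&\leq nH(L_j|V_JT_j)+nH(T_j|V_J)+\gamma=nH(S|V_J)+\gamma.
\end{align*}
Together with~\eqref{eq:ent}, these yield
\begin{equation}
I(M_J;X_1^n|M_0)\geq nI(V_J;X_1)-3\gamma,\qquad I(M;S^n)\geq nI(V_J;S)-2\gamma.\label{eq:info}
\end{equation}
Bounding the left-hand sides by the logarithms of the message sizes, we obtain
\begin{equation}
\sum_{k\in J}R_k\geq\rho(V_J)-3\delta.\label{eq:sets}
\end{equation}

\emph{The new inequality.} We bound in two ways the uncertainty about $T_j^n$ that the common randomness leaves. First, set $e_i\eqdef H(X_1(<i+1),T_j(>i)\,|\,M_0)$ for $0\leq i\leq n$. Then
\[
e_{i-1}-e_i=H(T_j|W_j,Q=i)-H(X_1|W_j,Q=i).
\]
Summing over $i$ gives the following form of the Csisz\'ar sum identity:
\[
H(T_j^n|M_0)-H(X_1^n|M_0)=n\bigl(H(T_j|W_j)-H(X_1|W_j)\bigr).
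\]
By~\eqref{eq:ent},
\begin{equation}
H(T_j^n|M_0)\geq n\bigl(I(W_j;X_1)+H(T_j|W_j)\bigr)-2\gamma.\label{eq:k1}
\end{equation}
Second,
\begin{align}
nR_0+H(T_j^n|M_0)&\geq I(M_0;S^n)+H(T_j^n|M_0)\notag\\
&=H(S^n)-\sum_iH\bigl(S(i)\,\big|\,M_0T_j^nS(<i)\bigr)\notag\\
&\geq nH(S)-\gamma-nH(S|W_jT_j)\notag\\
&=n\bigl(I(W_j;S)+H(T_j|W_j)\bigr)-\gamma.\label{eq:k2}
\end{align}
The same $W_j$ appears in~\eqref{eq:k1} and~\eqref{eq:k2}, so $H(T_j^n|M_0)\geq n(\rho(W_j)+H(T_j|W_j))-2\gamma$. Moreover, by~\eqref{eq:codecuts} and a backward expansion,
\[
H(T_j^n|M_0M_j)\leq H(T_j^n|M_0M_jL_j^n)+\gamma\leq nH(T_j|V_jL_j)+\gamma.
\]
Since $nR_j\geq I(M_j;T_j^n|M_0)$, we conclude that
\begin{equation}
R_j\geq\rho(W_j)+H(T_j|W_j)-H(T_j|V_jL_j)-3\delta.\label{eq:key}
\end{equation}

\subsection{Converse of Theorem~\ref{th:three}}

Let $p$ be the distribution of $(U,V,W,S)\eqdef(V_1,V_2,W_2,S)$. By~\eqref{eq:sets} and~\eqref{eq:key}, it satisfies~\eqref{eq:old} and~\eqref{eq:new} up to $3\delta$. It remains to make the Markov chains and the distribution of $S$ exact, although the auxiliary alphabets grow with $n$.

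Define $p'\eqdef p(u,v,w,x_2)\,p(x_1|u,w)\,p(x_3|v,w)$, which satisfies~\eqref{eq:markov}. By~\eqref{eq:m1} and~\eqref{eq:m2},
\[
\KL(p\|p')=I(X_1;VX_2|UW)+I(X_3;UX_1X_2|VW)\leq2\delta,
\]
so $\V(p,p')\to0$ by Pinsker's inequality. If two distributions of $(A,B)$ are at $L_1$-distance $\epsilon<1$, their values of $H(B|A)$ differ by at most $4\epsilon\log|\mathcal B|+2H_{\rm b}(\epsilon)$, whatever the alphabet of $A$, where $H_{\rm b}$ is the binary entropy~\cite{AF04}. Hence $p'$ satisfies~\eqref{eq:old} and~\eqref{eq:new} up to $o(1)$, and $p'_S\to q$. We now work under $p'$.

Fix an integer $k$. Given $(U,V,W,X_2)$, draw $k$ independent samples from $p'(x_1|U,W)$ and, independently, $k$ samples from $p'(x_3|V,W)$. Take the first sample of each list to be $X_1$ and $X_3$, and let $\bar U$ and $\bar V$ be the empirical distributions of the two lists. By exchangeability, given $(U,V,W,X_2,\bar U,\bar V)$, the actions $X_1$ and $X_3$ are independent with distributions $\bar U$ and $\bar V$. Thus $(\bar U,\bar V,W,S)$ satisfies~\eqref{eq:markov}.

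The samples in the first list are independent given $UW$, and each carries the same information about $\bar U$. Therefore
\[
kI(\bar U;S|UW)=kI(\bar U;X_1|UW)\leq H(\bar U)\leq|\calX_1|\log(k+1).
\]
Likewise, $kI(\bar V;S|VW)=kI(\bar V;X_3|VW)\leq|\calX_3|\log(k+1)$, and
\[
I(\bar U\bar V;S|UVW)=I(\bar U;X_1|UW)+I(\bar V;X_3|VW).
\]
For any $A,\bar A$ and any function $B$ of $S$, we have $I(\bar A;B)\leq I(A;B)+I(\bar A;S|A)$. Replacing $(U,V)$ by $(\bar U,\bar V)$ therefore raises each right-hand side in~\eqref{eq:old} and~\eqref{eq:new} by at most
\[
\eta_k\eqdef(|\calX_1|+|\calX_3|)\,\frac{\log(k+1)}{k}.
\]

Next, keep the distribution of $(\bar U,\bar V,S)$ given $W$ fixed, and change only the weights of the values of $W$. This preserves~\eqref{eq:markov}. By Carath\'eodory's theorem, $|\calX|+9$ values suffice to preserve the distribution of $S$, the quantity $I(\bar V;X_3|W)$, and the entropies of $X_1$ and $S$ given each of $W$, $\bar UW$, $\bar VW$ and $\bar U\bar VW$.

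All alphabets are now independent of $n$. A convergent subsequence gives a distribution in $\calS_{\rm out}$ for which $(R_0,R_1+\eta_k,R_2+\eta_k)$ satisfies~\eqref{eq:old} and~\eqref{eq:new}. Letting $k\to\infty$ shows that $R\in\calR_{\rm out}$.

\subsection{Converse of Theorem~\ref{th:semi}}

In this subsection, replace $W_1$ by $V_1$. Each $W_{j+1}$ is still a function of $W_j$. By~\eqref{eq:m2}, \eqref{eq:sets} and~\eqref{eq:key},
\begin{gather*}
I(X_1;T_1|W_1)\leq\delta,\qquad R_1\geq\rho(W_1)-3\delta,\\
R_j+H(T_j|L_j)\geq\rho(W_j)+H(T_j|W_j)-3\delta\qquad(2\leq j<h).
\end{gather*}
All these quantities are determined by the distribution of $S$ and by the entropies $H(X_1|W_k)$, $H(T_k|W_k)$ and $H(S|W_k)$ for $1\leq k<h$.

We reduce the alphabets in the order $j=h-1,\dots,1$, taking $W_h$ to be constant. For each value of $W_{j+1}$, change the conditional weights of the values of $W_j$, and keep the distribution of $(W_1,\dots,W_{j-1},S)$ given $W_j$ fixed. The conditional distribution of $S$ and the $3j$ entropies with $k\leq j$ are linear in these weights. By Carath\'eodory's theorem, they can be preserved with at most $|\calX|+3h$ values of $W_j$ for each value of $W_{j+1}$. The distribution of $(W_{j+1},S)$ does not change, so the entropies with $k>j$ are preserved as well.

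After these steps, $W_j$ takes at most $(|\calX|+3h)^{h-j}$ values. The same reduction applies to any choice of variables in the definition of $\calF(q)$, which proves the cardinality bound. In the limit along a convergent subsequence, we obtain $S\sim q$, the chain $X_1-W_1-T_1$, and the inequalities above with $\delta=0$. This is the claimed membership in $\calF(q)$. If $q$ is semi-deterministic, then $H(T_j|L_j)=0$ for all $j\geq2$, and so $\calC^+(q)\subseteq\calF(q)$.

\subsection{Converse of Theorem~\ref{th:erasure}}

Since $\tilde P_{S^n}\leq q^n/c$, every $S(i)$ lies in the support of $q$ and is equivalent to a pair $(X_1(i),N(i))$. Define
\[
W\eqdef\bigl(M_0,\,Q,\,X_1^n,\,N(>Q)\bigr).
\]
Each $V_j$ is a function of $(M_j,W)$. By~\eqref{eq:ent},
\[
nR_0\geq I(M_0;N^n|X_1^n)\geq nH(S)-\gamma-n\ell-nH(N|W).
\]
The distribution of $S$ tends to $q$, so this gives $R_0\geq I(W;N)-o(1)$. By~\eqref{eq:info} and a backward expansion,
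\begin{equation}
nR_j\geq I(M_j;X_1^n|M_0)+I(M_j;N^n|M_0X_1^n)\geq nI(V_j;X_1)+nI(V_j;N|W)-3\gamma.\label{eq:er}
\end{equation}

We now extract $F_j$ from $V_j$. Let $\hat x(v)$ maximize $\Prob(X_j=x|V_j=v)$ over $x\in\calX_1$, and set
\[
\alpha\eqdef\Prob(X_{j+1}\neq\mathsf e\,|\,V_j),\qquad\beta\eqdef\Prob(X_j\neq\hat x(V_j)\,|\,V_j),\qquad F_j\eqdef\one\{\alpha>\beta\}.
\]
The event $\{X_{j+1}\neq\mathsf e,\ X_j\neq X_{j+1}\}$ has probability zero. If $X_j$ and $X_{j+1}$ were drawn independently given $V_j$, its probability would be at least $\E[\alpha\beta]$. Since $I(X_j;X_{j+1}|V_j)\leq\delta$ by~\eqref{eq:m1}, Pinsker's inequality gives $\E[\alpha\beta]\to0$. Therefore
\[
\Prob(F_j=0,\,N>j)+\Prob\bigl(F_j=1,\,X_j\neq\hat x(V_j)\bigr)=\E\min\{\alpha,\beta\}\leq\sqrt{\E[\alpha\beta]}\to0.
\]

The equality $X_j=\hat x(V_j)$ implies both $N\geq j$ and $X_1=\hat x(V_j)$. Hence~\eqref{eq:flags} holds with probability tending to one, and Fano's inequality gives $H(X_1|V_j)\leq\ell\,\Prob(F_j=0)+o(1)$. Since $H(X_1)\to\ell$ and $F_j$ is a function of $V_j$, inequality~\eqref{eq:er} becomes
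\[
R_j\geq\ell\,\Prob(F_j=1)+I(F_j;N|W)-o(1).
\]

By Carath\'eodory's theorem, we may restrict $W$ to a number of values that does not depend on $n$, while preserving the distribution of $(N,F_1,\dots,F_{h-1})$, the entropy $H(N|W)$ and every $I(F_j;N|W)$. In the limit along a convergent subsequence, \eqref{eq:erasure} and~\eqref{eq:flags} hold exactly. A last application of Carath\'eodory's theorem, which preserves only the distribution of $N$, the entropy $H(N|W)$ and the $h-1$ bounds on the link rates, leaves at most $2h$ values of $W$.

\end{document}
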